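# ON THE ESSENTIAL BOUNDEDNESS OF OPTIMAL CONTROLS WHEN THE MONITORING TERMS CONTAIN TIME LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal and dual problems of piecewise linear-quadratic optimal control are studied in which the monitoring terms involve the control at finitely many lagged times $\theta_j(t)$, each a $C^1$ function with positive derivative. Rockafellar's finiteness conditions are assumed, but they no longer force optimal controls to be essentially bounded. Boundedness is proved when $\|D\|\sinh(\kappa/2)<\sqrt{\alpha\beta}$, where $D$ is the lag operator, $\alpha,\beta$ are coercivity constants, and $\kappa$ is the exponential rate at which the lags spread sets of times. For every system of lags, this threshold is exact in the class of bounded measurable coefficients. Constant lags, commensurable or not, have $\kappa=0$. If the $\theta_j$ are analytic diffeomorphisms of the line, boundedness holds for all problems on all compact intervals exactly when no composition of these maps and their inverses has a hyperbolic fixed point. Otherwise it fails even with constant coefficients.

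## 1. Introduction

In the piecewise linear-quadratic control model of Rockafellar [1], linear constraints on states and controls are represented by convex "monitoring terms" in the objective. Under two finiteness conditions the problem and its dual have solutions among the $\mathcal L^1$ controls, and it was proved in [2] that all these solutions belong to $\mathcal L^\infty$. That proof freezes time: the primal and dual controls at each instant solve a finite-dimensional saddle point problem whose data stay bounded.

Constraints in production and transport often compare decisions made at different times, as when orders with different lead times compete for one receiving capacity. Does the theorem of [2] survive when the monitoring terms contain such lags? Time can then no longer be frozen. With two incommensurable lags, the control at one instant may be tied to the controls at a dense set of other instants, and these ties have no smoothing effect.

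The answer depends on a single number, the *spreading exponent* $\kappa$ of the lags. For $C^1$ lagged times with positive derivatives and bounded measurable lag coefficients, the theorem survives if and only if $\kappa=0$. When $\kappa>0$ we find the exact strength of coupling at which it breaks down. For lagged times that are analytic diffeomorphisms of the line, $\kappa$ vanishes on all compact intervals exactly when no closed chain of lags stretches time. Such a chain produces an unbounded optimal control in a strongly convex problem with constant coefficients. Thus any finite set of constant lags is harmless, while an arbitrarily small periodic variation in one of two lags can destroy the conclusion.

Necessary conditions for problems with control lags are given in [3] for commensurable lags with mixed constraints, and in [4] for incommensurable ones. We know of no earlier criterion for the boundedness of optimal controls in the present setting. The tools do have a history. Exponential weights go back to Combes and Thomas [5]. Related decay estimates are known for band matrices [6] and, under second-order and constraint qualification conditions, for nonlinear programs on graphs [7]; neither condition is needed here. Sturm [8] showed that uniformly subexponential volume growth makes the $\mathcal L^p$ spectra of elliptic operators independent of $p$, and this suggested our exponent. The effect of hyperbolic fixed points on the $\mathcal L^p$ spectra of weighted shifts is classical [9]. The two lemmas of §5 adapt familiar arguments of one-dimensional dynamics [10], [11].

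## 2. Primal and Dual Problems with Lags

Fix an interval $I=[t_0,t_1]$ and functions $\theta_1,\dots,\theta_m\in C^1(I)$ with $\theta_j'>0$, and put $\theta_0(t)=t$. In applications $\theta_j(t)\le t$, but this will not be needed. The *lag operator* is

$$(2.1)\qquad (Du)_t=\sum_{j=0}^m D^j_t\,u_{\theta_j(t)},$$

a term being omitted when $\theta_j(t)\notin I$. (A prescribed bounded history can be absorbed into $q_t$ below.) For bounded measurable matrices $D^j_t$, both $D$ and its adjoint $D^*$ are bounded on every $\mathcal L^r$, $1\le r\le\infty$. We write $\|D\|$ for the norm on $\mathcal L^2$.

With $\rho_{V,Q}(s)=\sup_{v\in V}\{s\cdot v-\frac12v\cdot Qv\}$, the primal problem is

$$
(\mathcal P)\quad
\begin{aligned}
&\text{minimize}\ \int_I[p_t\cdot u_t+\tfrac12u_t\cdot P_tu_t-c_t\cdot x_t+\rho_{V_t,Q_t}(q_t-C_tx_t-(Du)_t)]\,dt\\
&\qquad+p_e\cdot u_e+\tfrac12u_e\cdot P_eu_e-c_e\cdot x_{t_1}+\rho_{V_e,Q_e}(q_e-C_ex_{t_1}-D_eu_e)\\
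&\text{over } u\in\mathcal L^1,\ u_t\in U_t\text{ a.e.},\ u_e\in U_e,\\
&\text{where }\dot x_t=A_tx_t+B_tu_t+b_t,\quad x_{t_0}=B_eu_e+b_e,
\end{aligned}
$$

and its dual is

$$
(\mathcal Q)\quad
\begin{aligned}
&\text{maximize}\ \int_I[q_t\cdot v_t-\tfrac12v_t\cdot Q_tv_t-b_t\cdot y_t-\rho_{U_t,P_t}(B_t^*y_t+(D^*v)_t-p_t)]\,dt\\
&\qquad+q_e\cdot v_e-\tfrac12v_e\cdot Q_ev_e-b_e\cdot y_{t_0}-\rho_{U_e,P_e}(B_e^*y_{t_0}+D_e^*v_e-p_e)\\
&\text{over } v\in\mathcal L^1,\ v_t\in V_t\text{ a.e.},\ v_e\in V_e,\\
&\text{where }-\dot y_t=A_t^*y_t+C_t^*v_t+c_t,\quad y_{t_1}=C_e^*v_e+c_e.
\end{aligned}
$$

The sets $U_t,V_t,U_e,V_e$ are nonempty convex polyhedra in Euclidean spaces, and $P_t,Q_t,P_e,Q_e$ are symmetric and positive semidefinite. We allow $D^j_t,p_t,q_t$ to be bounded and measurable. All other data depend continuously on $t$, the sets in the sense of set convergence. The problems of [2] correspond to $m=0$ and continuous data. By Michael's theorem [12] we can fix continuous selections $\hat u_t\in U_t$ and $\hat v_t\in V_t$.

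**Definition 2.1.** The *finiteness conditions* of [2] hold if $\rho_{V_t,Q_t}$ and $\rho_{U_t,P_t}$ (for all $t$), $\rho_{V_e,Q_e}$ and $\rho_{U_e,P_e}$ are finite everywhere.

*These conditions are assumed in every problem from now on.*

**Lemma 2.2.** *There are constants $\alpha,\beta>0$ and $K$ such that, for all $t\in I$,*

$$(2.2)\qquad u\cdot P_tu\ge\alpha|u|^2-K\ \text{ on }U_t,\qquad v\cdot Q_tv\ge\beta|v|^2-K\ \text{ on }V_t.$$

*Similar inequalities, with their own constants, hold on $U_e$ and $V_e$.*

**Proof.** If the first assertion fails, there are $\tau_i\in I$ and $u_i\in U_{\tau_i}$ with $u_i\cdot P_{\tau_i}u_i<|u_i|^2/i-i$. Then $|u_i|\to\infty$, and along a subsequence $\tau_i\to t$ and $u_i/|u_i|\to d$ with $P_td=0$. For $\lambda\ge0$, the points $\hat u_{\tau_i}+\lambda(u_i-\hat u_{\tau_i})/|u_i|$ eventually lie in $U_{\tau_i}$, so $\hat u_t+\lambda d\in U_t$. This gives $\rho_{U_t,P_t}(d)=\infty$, a contradiction. The other cases are the same. □

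**Theorem 2.3.** *One has $-\infty<\min(\mathcal P)=\max(\mathcal Q)<\infty$. Any optimal controls $\bar u,\bar v$ belong to $\mathcal L^2$, and with their trajectories $\bar x,\bar y$ they satisfy*

$$(2.3)\qquad
\begin{aligned}
(P_t\bar u_t+p_t-B_t^*\bar y_t-(D^*\bar v)_t)\cdot(\bar u_t-\hat u_t)&\le0\quad\text{a.e.},\\
(Q_t\bar v_t-q_t+C_t\bar x_t+(D\bar u)_t)\cdot(\bar v_t-\hat v_t)&\le0\quad\text{a.e.}
\end{aligned}$$

**Proof.** Taking $v=\hat v_t$ in the definition of $\rho$ gives an integrable lower bound for the monitoring term in $(\mathcal P)$. By (2.2), the objective is therefore $+\infty$ unless $u\in\mathcal L^2$. Likewise the dual objective is $-\infty$ unless $v\in\mathcal L^2$. On the closed convex sets of admissible $\mathcal L^2$ controls, consider

$$
\begin{aligned}
\mathcal J={}&\int_I[p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Du]\,dt\\
&+p_e\cdot u_e+\tfrac12u_e\cdot P_eu_e+q_e\cdot v_e-\tfrac12v_e\cdot Q_ev_e-v_e\cdot D_eu_e-\Lambda,
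\end{aligned}
$$

where, by integration by parts,

$$\Lambda=\int_Ix\cdot(C^*v+c)\,dt+x_{t_1}\cdot(C_e^*v_e+c_e)=\int_Iy\cdot(Bu+b)\,dt+y_{t_0}\cdot(B_eu_e+b_e).$$

By interchange of optimization and integration [13, Thm. 14.60], the primal objective is the supremum of $\mathcal J$ over $(v,v_e)$, and the dual objective is its infimum over $(u,u_e)$.

The function $\mathcal J$ is continuous and convex-concave. By Lemma 2.2 it tends to $+\infty$ with the norm of $(u,u_e)$, and to $-\infty$ with the norm of $(v,v_e)$, when the other argument is fixed. Such a function on closed convex subsets of Hilbert spaces has a saddle point [14, Ch. VI, Prop. 2.2]. Hence the optimal values are finite, equal and attained, and every optimal pair is a saddle point.

To obtain (2.3), write the first-order condition at $\bar u$ against the control equal to $\hat u$ on an arbitrary measurable set and to $\bar u$ elsewhere. Do the same for $\bar v$. □

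## 3. The Spreading Exponent and Bounded Controls

Let $\Omega$ be the disjoint union of two copies $I'$ and $I''$ of $I$, with Lebesgue measure $|\cdot|$. We regard primal controls as functions on $I'$ and dual controls as functions on $I''$. For $j=0,\dots,m$, a *link* with label $j$ joins $t\in I''$ to $\theta_j(t)\in I'$ whenever $\theta_j(t)\in I$.

Links may be traversed in either direction. A *chain* of $n$ links thus moves its starting time by a composite of $n$ of the maps $\theta_j^{\pm1}$. We call this composite the *map* of the chain, and its derivative at the starting time the *multiplier*.

**Definition 3.1.** For a Borel set $E\subset\Omega$, let $E_n$ be the set of points reached from $E$ by chains of at most $n$ links. Put

$$\gamma_n=\sup_{|E|>0}\frac{|E_n|}{|E|},\qquad \kappa=\lim_{n\to\infty}\frac1n\log\gamma_n .$$

The number $\kappa$ is the *spreading exponent* of the lags on $I$.

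Since $\gamma_1<\infty$ and $1\le\gamma_{n+n'}\le\gamma_n\gamma_{n'}$, the limit exists in $[0,\infty)$, and $\gamma_n\ge e^{\kappa n}$. If the chains of at most $n$ links use at most $N_n$ different maps and have multipliers at most $M_n$, a change of variables gives

$$(3.1)\qquad\gamma_n\le2N_nM_n .$$

**Theorem 3.2.** *Let $\alpha,\beta$ satisfy (2.2), and let $2<r\le\infty$. If*

$$(3.2)\qquad\|D\|\,\sinh\!\Big(\Big(\frac12-\frac1r\Big)\kappa\Big)<\sqrt{\alpha\beta},$$

*then all optimal controls of $(\mathcal P)$ and $(\mathcal Q)$ belong to $\mathcal L^r$. In particular, if $\|D\|\sinh(\kappa/2)<\sqrt{\alpha\beta}$, they are essentially bounded and the optimal trajectories are Lipschitzian.*

**Proof.** Put $s=1$ if $r=\infty$; otherwise take $s<1$ slightly larger than $1-2/r$. By (3.2), we can choose $a>s\kappa$ and positive $\alpha'<\alpha$, $\beta'<\beta$ with

$$(3.3)\qquad\|D\|\sinh(a/2)<\sqrt{\alpha'\beta'}.$$

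For an optimal pair, set $u=\bar u-\hat u$ and $v=\bar v-\hat v$. Let $z$ be the function on $\Omega$ equal to $|u|$ on $I'$ and $|v|$ on $I''$. The functions $\bar x,\bar y,D\hat u,D^*\hat v$ are bounded. Thus (2.2) and (2.3), after the linear terms are absorbed, give

$$(3.4)\qquad\alpha'|u_t|^2\le u_t\cdot(D^*v)_t+K,\qquad\beta'|v_t|^2\le-v_t\cdot(Du)_t+K\quad\text{a.e.}$$

Below, $K$ denotes constants independent of the Borel set $E\subset\Omega$ and the integer $N$ that we now fix.

Let $d(\omega)$ be the least $n$ with $\omega\in E_n$, truncated at $N$. Along a link, $d$ changes by at most one. Split the terms of (2.1) as $D=D_++D_\circ+D_-$, according as $d$ rises, stays constant or falls from $t\in I''$ to $\theta_j(t)\in I'$. Let $R$ be multiplication by $(\sqrt{-1})^{d}$, which is unitary on the complexified spaces. Then

$$R^{-1}DR-RDR^{-1}=2\sqrt{-1}\,(D_+-D_-),$$

so $\|D_+-D_-\|\le\|D\|$.

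Put $w=e^{-ad}$, $\tilde u=\sqrt w\,u$ and $\tilde v=\sqrt w\,v$. Multiply the inequalities (3.4) by $w$, integrate over $I'$ and $I''$ respectively, and add. The coupling terms combine to

$$\langle D(wu),v\rangle-\langle Du,wv\rangle=-2\sinh(a/2)\,\langle(D_+-D_-)\tilde u,\tilde v\rangle .$$

Therefore

$$\alpha'\|\tilde u\|^2+\beta'\|\tilde v\|^2\le2\sinh(a/2)\|D\|\,\|\tilde u\|\,\|\tilde v\|+K\int_\Omega w .$$

By (3.3) the first term on the right can be absorbed, leaving $\int_\Omega wz^2\le K\int_\Omega w$. Since $w=1$ on $E$, letting $N\to\infty$ yields

$$\int_Ez^2\le K\sum_{n\ge0}e^{-an}|E_n|\le K|\Omega|^{1-s}|E|^s\sum_{n\ge0}e^{-an}\gamma_n^s .$$

The last series converges because $a>s\kappa$. Taking $E=\{z>\lambda\}$, we get $\lambda^2|E|\le K|E|^s$. If $s=1$, this says that $z$ is essentially bounded. If $s<1$, it gives $|\{z>\lambda\}|\le K\lambda^{-2/(1-s)}$, and $z\in\mathcal L^r$ because $2/(1-s)>r$. □

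**Corollary 3.3.** *Suppose either that $\theta_j(t)=t-h_j$ with arbitrary constants $h_j$, or that $m=1$ and $\theta_1(t)<t$ throughout $I$. Then $\kappa=0$, and all optimal controls of $(\mathcal P)$ and $(\mathcal Q)$ are essentially bounded.*

**Proof.** In the first case (3.1) applies with $N_n=(2n+1)^m$ and $M_n=1$. In the second, the map of any chain is $\theta_1^k$ with $|k|\le(t_1-t_0)/\min_I(t-\theta_1(t))$, so $N_n$ and $M_n$ are bounded. □

For $m=0$ this recovers [2, Thm. 3.1].

**Example 3.4.** The inequality in (3.2) must be strict, for every $r$. On $I=[0,1]$ take the single lag $\theta_1(t)=\lambda t$, $0<\lambda<1$. Chains of at most $n$ links multiply time by $\lambda^k$ with $|k|\le(n+1)/2$, and $2k$ links spread $[0,\lambda^k]\subset I'$ over $I'$. Hence $\kappa=\frac12\log(1/\lambda)$.

Define $\delta$ by $\delta\sinh((\frac12-\frac1r)\kappa)=1$, and let $(Du)_t=\frac\delta2(u_t-\sqrt\lambda\,u_{\lambda t})$, so that $\|D\|\le\delta$. For $r<\infty$ and $\bar u_t=t^{-1/r}$, one computes

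$$D^*D\bar u=-\delta^2\sinh^2\!\big((\tfrac12-\tfrac1r)\kappa\big)\,\bar u=-\bar u\quad\text{on }(0,\lambda).$$

Thus $p=-\bar u-D^*D\bar u$ is bounded, and $\bar u\notin\mathcal L^r$ minimizes $\int_I[pu+\frac12u^2+\frac12(Du)^2]\,dt$, a problem with $\alpha=\beta=1$. For $r=\infty$, the choice $\bar u_t=\log(1/t)$ again makes $p$ bounded.

## 4. Construction of Unbounded Controls

The threshold for boundedness in Theorem 3.2 is exact for each individual system of lags.

**Theorem 4.1.** *Let the lags and the interval be given, and suppose $\delta\sinh(\kappa/2)>1$. There are bounded measurable scalar functions $D^j,p,q$, with $\|D\|\le\delta$, for which the unique minimizer of*

$$(4.1)\qquad\int_I[p_tu_t+\tfrac12u_t^2+\tfrac12(q_t-(Du)_t)^2]\,dt$$

*is essentially unbounded. This is a problem $(\mathcal P)$ with $\alpha=\beta=1$. Consequently, optimal controls are essentially bounded in all problems with the given lags if and only if $\kappa=0$.*

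**Proof.** Put $v=q-Du$, and regard $z=(u,v)$ and $f=(-p,q)$ as real functions on $\Omega$. The optimality condition for (4.1) is

$$z+\mathcal Sz=f,\qquad\mathcal S=\begin{pmatrix}0&-D^*\\ D&0\end{pmatrix}.$$

Every skew-adjoint operator on $\mathcal L^2(\Omega)$ that acts along links with bounded coefficients has this form, with $\|D\|=\|\mathcal S\|$. If $u$ is bounded, so is $v$. It therefore suffices to construct such an $\mathcal S$ with $\|\mathcal S\|\le\delta$, and a bounded $f$, for which $z$ is unbounded.

Define $a<\kappa$ by $\delta\sinh(a/2)=1$, and fix $\kappa'\in(a,\kappa)$. For arbitrarily large $n$ there is a set $E$ with

$$|E_n\setminus E_{n-1}|\ge e^{\kappa'n}|E|>0,$$

since otherwise summation would give $\gamma_n=O(e^{\kappa'n})$. We first build one block of $\mathcal S$ from such a pair $(n,E)$.

For $\omega\in E_i\setminus E_{i-1}$, $1\le i\le n$, let $\pi(\omega)\in E_{i-1}$ be the point reached by the link of least label that leads into $E_{i-1}$. Let $\pi'(\omega)$ be the multiplier of that link. Define $\mu=1$ on $E_n\setminus E_{n-1}$ and, descending through the levels,

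$$(4.2)\qquad\mu(\omega)=\sum_{\pi(\omega')=\omega}\mu(\omega')/\pi'(\omega').$$

Thus $\pi$ carries the measure $\mu\,d\omega$ on each level to that on the level below. In particular $\int_E\mu=|E_n\setminus E_{n-1}|$, so $\mu\ge e^{\kappa'n}$ on a subset of $E$ of positive measure. Let $F$ be any Borel part of that subset with $|F|>0$. Put $L_0=F$ and $L_i=\pi^{-1}(L_{i-1})\cap\{\mu>0\}$ for $1\le i\le n$. Define

$$(Wg)(\omega)=\Big(\frac{\mu(\omega)}{\mu(\pi\omega)}\Big)^{1/2}g(\pi\omega)\quad\text{on }L_1\cup\dots\cup L_n,$$

and $Wg=0$ elsewhere. By (4.2), the coefficient is at most $\sqrt{\pi'(\omega)}$, which has a bound depending only on the lags.

The operator $W$ maps $\mathcal L^2(L_i)$ isometrically into $\mathcal L^2(L_{i+1})$ for $i<n$, and $\|W\|=1$. For $\phi_i=\sqrt\mu\,1_{L_i}$, with $\phi_{-1}=\phi_{n+1}=0$, we have $W\phi_i=\phi_{i+1}$ and $W^*\phi_i=\phi_{i-1}$ for $0\le i\le n$. Put $\lambda=e^{a/2}$ and

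$$\mathcal S=\tfrac\delta2(W-W^*),\qquad z=\sum_{i=0}^nz_i\phi_i,\qquad z_i=\lambda^{-n}\big(\lambda^{i+1}-(-\lambda)^{-i-1}\big).$$

Then $z_{-1}=0$ and $z_i+\frac\delta2(z_{i-1}-z_{i+1})=0$. Hence

$$f:=z+\mathcal Sz=(z_n+\tfrac\delta2z_{n-1})1_{L_n}$$

is bounded by $(1+\delta/2)(\lambda+1)$, whereas $z\ge e^{(\kappa'-a)n/2}$ on $F$.

Now make this construction for a sequence $n_1<n_2<\cdots$, with sets $F^1,F^2,\dots$. Choose these sets successively so small that

$$|(F^l)_{n_k+n_l}|\le2^{-l}|F^k|\qquad(k<l).$$

Remove from $F^k$ all the sets $(F^l)_{n_k+n_l}$ with $l>k$. What remains has positive measure, and the blocks built on the remaining sets have disjoint supports. Take the direct sum of their operators $\mathcal S$ and the sum of their functions $f$. Then $\|\mathcal S\|\le\delta$ and $f$ is bounded. The unique $\mathcal L^2$ solution of $z+\mathcal Sz=f$ agrees on each block with the one constructed there, so it is essentially unbounded.

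The last assertion follows by combining this with Theorem 3.2. □

The coefficients just constructed are only measurable. In the following situation constant ones suffice.

**Definition 4.2.** A *hyperbolic loop* is a chain that returns to its starting point in $\Omega$ and has multiplier different from $1$.

**Theorem 4.3.** *If there is a hyperbolic loop whose times are interior to $I$, then some problem $(\mathcal P)$ with constant data, no constraints, and positive definite $P_t,Q_t$ has a unique optimal control, which is essentially unbounded.*

**Proof.** Let the loop visit $\sigma_i\in I'$ and $\tau_i\in I''$, with indices modulo $L$. Thus $\sigma_i=\varphi_i(\tau_i)$ and $\sigma_{i+1}=\psi_i(\tau_i)$, where $\varphi_i,\psi_i$ are among $\theta_0,\dots,\theta_m$. Put $\xi_i=\varphi_i'(\tau_i)^{1/2}$ and $\eta_i=\psi_i'(\tau_i)^{1/2}$. The geometric mean $\lambda$ of the ratios $\eta_i/\xi_i$ differs from $1$, so we can choose $0<\varepsilon\le\lambda+\lambda^{-1}-2$. Minimize, over $\mathbb R^L$-valued controls,

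$$\int_I\sum_i\Big[\tfrac\varepsilon2(u^i_t)^2-u^i_t+\tfrac12\big(\xi_iu^i_{\varphi_i(t)}-\eta_iu^{i+1}_{\psi_i(t)}\big)^2\Big]dt .$$

The minimizer $u$ is unique. It is nonnegative, because replacing its components by their absolute values does not increase the objective.

For almost every $s$ near $\sigma_i$, with $t=\varphi_i^{-1}(s)$ and $t'=\psi_{i-1}^{-1}(s)$, the Euler equation reads

$$\Big(\varepsilon+\frac{\xi_i^2}{\varphi_i'(t)}+\frac{\eta_{i-1}^2}{\psi_{i-1}'(t')}\Big)u^i_s
=1+\frac{\xi_i\eta_i}{\varphi_i'(t)}u^{i+1}_{\psi_i(t)}+\frac{\xi_{i-1}\eta_{i-1}}{\psi_{i-1}'(t')}u^{i-1}_{\varphi_{i-1}(t')} .$$

Suppose $u$ is essentially bounded, and let $l_i\ge0$ be the essential lower limit of $u^i$ at $\sigma_i$. Then

$$(2+\varepsilon)l_i\ge1+\frac{\eta_i}{\xi_i}l_{i+1}+\frac{\xi_{i-1}}{\eta_{i-1}}l_{i-1},$$

so $l_i>0$. Divide by $l_i$, average over $i$, and apply the inequality of arithmetic and geometric means to each of the last two terms. The result is $2+\varepsilon>\lambda+\lambda^{-1}$, contrary to the choice of $\varepsilon$. □

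For instance, two lags that cross transversally, at times interior to $I$, form a hyperbolic loop with $L=1$.

## 5. Reduction to Hyperbolic Loops

Suppose now that the $\theta_j$ are increasing $C^1$ diffeomorphisms of $\mathbb R$ onto itself, and let $G$ be the group they generate. A fixed point $t$ of $g\in G$ is *hyperbolic* if $g'(t)\ne1$. Since $\theta_0$ is the identity, each element of $G$ is a product of maps $\theta_k\theta_j^{-1}$. A hyperbolic fixed point therefore gives a hyperbolic loop in the interior of any sufficiently large interval.

**Theorem 5.1.** *Suppose the diffeomorphisms $\theta_j$ are real analytic, or that they commute with one another. The following are equivalent.*

(a) *On every compact interval, all optimal controls of all problems $(\mathcal P)$ and $(\mathcal Q)$ with these lags are essentially bounded.*

(b) *This is so for the unconstrained problems with constant data and positive definite $P_t,Q_t$.*

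(c) *No element of $G$ has a hyperbolic fixed point.*

(d) *On every compact interval, $\kappa=0$.*

The class of continuous data used in [2] lies between those in (a) and (b), so it has the same criterion. The proof rests on two lemmas, which control the two factors in (3.1). The first uses Pliss's device of hyperbolic times.

**Lemma 5.2.** *Assume* (c). *On any compact interval $I$, the supremum $M_n$ of the multipliers of chains of at most $n$ links satisfies $\log M_n=o(n)$.*

**Proof.** Otherwise, by reversing chains, we find $c>0$ and arbitrarily long chains $\omega_0,\dots,\omega_n$ whose links have logarithmic multipliers $l_i$ with $\sum l_i\le-3cn$. Here $|l_i|\le K$, with $K$ independent of the chain.

Put $S_k=\sum_{i\le k}(l_i+2c)$, and call $k$ *good* if $S_{k'}\le S_k$ for all $k'\ge k$. As $k$ runs from $0$ to $n$, the quantity $\max_{k'\ge k}S_{k'}$ falls by at least $cn$. It falls only on leaving a good index, and then by at most $K$. Thus there are at least $cn/K$ good indices.

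Choose $\eta>0$ so that each $\log(\theta_j^{\pm1})'$ changes by at most $c$ on moving a distance at most $\eta$ from a point of $I$. If $k$ is good, induction on $k'>k$ shows that the map of the subchain from $\omega_k$ to $\omega_{k'}$ has derivative at most $e^{-c(k'-k)}$ on $[\omega_k-\eta,\omega_k+\eta]$.

For large $n$, there are good indices $k<k'$ whose times differ by at most $(1-e^{-c})\eta$. The corresponding map contracts this interval into itself. It has a hyperbolic fixed point, contrary to (c). □

**Lemma 5.3.** *Assume* (c), *and let the $\theta_j$ be analytic. Either $G$ is abelian, or $G$ preserves a closed discrete set $Z$, unbounded in both directions, whose pointwise stabilizer $H$ is abelian.*

**Proof.** By analyticity, every element other than the identity has a closed discrete set of fixed points. We claim that all nonempty sets of this kind coincide.

If not, there are nontrivial $f,g\in G$ such that $f$ has a fixed point and $g$ has a fixed point in a component $(a,b)$ of $\{t:f(t)\ne t\}$. One endpoint is finite, say $a$; the other case is symmetric. Let $c$ be the least fixed point of $g$ in $(a,b)$. Passing to inverses if necessary, assume that $f(c)<c$ and that $g(t)>t$ on $(a,c)$.

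Take $X=[x,c]$ with $a<x<f(c)$. As $k\to\infty$, the intervals $g^k(X)$ shrink to $c$ and the intervals $fg^k(X)$ shrink to $f(c)$. For a large fixed $k$, therefore, $g^k$ and $fg^k$ map $X$ onto disjoint subintervals of $X$. The $2^n$ words of length $n$ in these two maps have disjoint images, so one of them has derivative at most $2^{-n}$ somewhere on $X$. That word is realized by a chain of $O(n)$ links in a compact interval independent of $n$. Reversing the chain contradicts Lemma 5.2. This proves the claim.

We now use Hölder's theorem: a group of increasing homeomorphisms of an open interval, in which only the identity has a fixed point, is abelian [11, §2.2]. If $G$ is not abelian, some nontrivial element thus has a nonempty fixed set $Z$. Applying the claim to its conjugates shows that $G$ preserves $Z$. Nontrivial elements of $H$ have no fixed points outside $Z$, so Hölder's theorem on a component of $\mathbb R\setminus Z$ shows that $H$ is abelian. Finally, an element of $G\setminus H$ has no fixed point, and its orbits in $Z$ are unbounded in both directions. □

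**Proof of Theorem 5.1.** Theorem 3.2 gives (d) ⇒ (a), the implication (a) ⇒ (b) is trivial, and Theorem 4.3 gives (b) ⇒ (c).

Assume (c) and fix $I$. By (3.1) and Lemma 5.2, it suffices to bound $N_n$ by a polynomial in $n$. This is immediate if $G$ is abelian. Otherwise take $Z$ and $H$ from Lemma 5.3, and enumerate $Z$ increasingly by the integers. Each $g\in G$ shifts the enumeration by an integer, which determines its coset modulo $H$. This integer is bounded among the $g$ for which $g(I)$ meets $I$. Hence the maps of chains in $I$ lie in finitely many cosets.

Fix representatives of these cosets, using the identity for $H$. For a chain with successive link maps $g_1,\dots,g_n$, let $r_i$ represent $g_i\cdots g_1$, with $r_0$ the identity. Then

$$g_n\cdots g_1=r_n\,(r_n^{-1}g_nr_{n-1})\cdots(r_1^{-1}g_1r_0).$$

The factors in parentheses belong to a fixed finite subset of the abelian group $H$. There are only polynomially many such products. □

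**Example 5.4.** Let

$$\theta_1(t)=t-1,\qquad\theta_2(t)=t-h-\varepsilon\sin2\pi\nu t,\qquad h>\varepsilon>0,\quad0<2\pi\nu\varepsilon<1.$$

Suppose $\nu$ is irrational. The two maps do not commute. A closed discrete set invariant under $\theta_1$ is finite modulo $1$, whereas $\theta_2(t+n)$, $n\in\mathbb Z$, takes infinitely many values modulo $1$. By Lemma 5.3, (c) fails. So however small $\varepsilon$ may be, there is an interval on which a problem with constant data has an unbounded optimal control.

Suppose instead that $\nu=1$. The maps commute, and (c) says that the circle map induced by $\theta_2$ has no hyperbolic periodic orbit. Such an orbit yields a loop in the interior of any interval longer than $1+h+\varepsilon$: after each application of $\theta_2$, use $\theta_1^{-1}$ to return to a fixed window of length $1$. On each such interval, then, the theorem of [2] extends exactly when there is no such orbit.

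These circle maps form Arnold's family. For fixed $\varepsilon$, a hyperbolic periodic orbit exists for an open dense set of $h$, while there is no periodic orbit for a set of $h$ of positive measure [15, Ch. I], [16]. The theorem fails on the first set and holds on the second.

**Example 5.5.** Analyticity in Theorem 5.1 cannot be weakened to $C^\infty$ smoothness. We use the standard action of an iterated wreath product on nested intervals.

Given $n$, take closed intervals $J_1\supset\dots\supset J_{n+1}$ and smooth diffeomorphisms $f_1,\dots,f_n$ such that $f_i$ moves exactly the interior points of $J_i$, and the intervals $f_i^k(J_{i+1})$, $k\in\mathbb Z$, are disjoint. The $f_i$ can be chosen successively, as close to the identity as desired.

The group they generate has no hyperbolic fixed points. Indeed, an element with nonzero total exponent in $f_1$ moves every interior point of $J_1$. Any other element is a product of disjointly supported conjugates of elements of $\langle f_2,\dots,f_n\rangle$, so induction applies.

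Label the disjoint intervals $f_1^{k_1}\cdots f_n^{k_n}(J_{n+1})$ by the polynomials $Y=\sum k_iX^{i-1}$ modulo $X^n$. A suitable conjugate of $f_i$ adds $1$ to $k_i$ for prescribed values of $k_1,\dots,k_{i-1}$, and fixes all other labels. By adjusting the last coordinate first, we find words $a_n,b_n$ in the $f_i$ that act as

$$Y\mapsto(1+X)Y,\qquad Y\mapsto(1+X)Y+1$$

on the finitely many labels reached from $0$ in at most $n$ such steps. These words do not depend on the choice of the $f_i$. The $2^n$ products of $n$ factors $a_n,b_n$ send $0$ to the distinct labels $\sum_{i<n}\epsilon_i(1+X)^i$, $\epsilon_i\in\{0,1\}$.

Carry out this construction for all $n$ in disjoint closed subintervals of $(0,1)$ accumulating only at $0$, with $a_n,b_n$ within $4^{-n}$ of the identity in $C^n$. Glue the $a_n$ and the $b_n$ into smooth diffeomorphisms $a,b$ commuting with unit translation. Put

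$$\theta_1(t)=t-1,\qquad\theta_2(t)=a(t)-1,\qquad\theta_3(t)=b(t)-1.$$

Only elements of $\langle a,b\rangle$ can have fixed points, and none of these points is hyperbolic, so (c) holds. On $I=[-1,1]$, however, $a=\theta_1^{-1}\theta_2$ and $b=\theta_1^{-1}\theta_3$ act on $[0,1]\subset I''$ through two links each, with derivatives at least $3/4$. Taking $E=J_{n+1}$ gives $\gamma_{2n}\ge(3/2)^n$. Thus $\kappa>0$, and (a) fails by Theorem 4.1.

For general smooth lags, Theorems 3.2 and 4.1 determine the threshold for bounded measurable coefficients. We have not determined the corresponding threshold for continuous coefficients.
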